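\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{pb}{Problem}
\newtheorem{de}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\R{\mathbb{R}}
\def\su{\mathfrak{su}}
\def\SU{\mathrm{SU}}
\def\cO{\mathcal{O}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\tr{\mathrm{tr}}
\def\Id{\mathrm{Id}}
\def\End{\mathrm{End}}
\def\eps{\varepsilon}

\title{Gradient flow for quantum observables without the regularity assumption: almost sure convergence for two levels, and obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long and Rabitz stated that the gradient flow maximizing a quantum observable over $L^2$ controls always converges, and almost always to a global maximum, if the spectra are simple and no control is singular. For two-level systems with one control and noncommuting Hamiltonians, we prove the almost sure statement with no regularity assumption. At every fixed final time the cost tends to its supremum from almost every initial control. Above the minimal transfer time, almost every solution converges exponentially fast to a global maximum. We also prove two obstructions. In every dimension, if the initial state is not scalar and no control is singular, then some solution is unbounded for some observable, so the first half of the original statement fails. For every $n\geq3$ there are controllable $n$-level systems for which an open set of initial controls misses the maximum. Thus the regularity assumption can be dropped exactly when $n=2$.
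\end{abstract}

\section{Introduction}

Pulses for steering atoms, molecules and spins are commonly designed by gradient ascent. The usual explanation for its success is that the cost has no false local maximum among the regular controls \cite{RHR}. Singular controls fall outside this explanation, and they can be second-order traps or true local maxima \cite{WLDHR,PT,FS}. Moreover, the absence of false maxima does not imply that the ascent succeeds, since the control space is not compact.

We work in the setting of Long and Rabitz \cite{LR}. The state of a closed $n$-level system is $\rho(t)=U_u(t)\rho_0U_u(t)^\dagger$, where $\rho_0$ is Hermitian and
\begin{equation}\label{sys}
\dot U_u(t)=(H_0+u(t)H_1)U_u(t),\qquad U_u(0)=\Id .
\end{equation}
Here $H_0,H_1\in\su(n)$, and $u$ belongs to $\cH:=L^2([0,T],\R)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The end-point map $\End(u):=\rho(T)$ takes values in the unitary orbit $\cO$ of $\rho_0$. A control is \emph{regular} if $d\End(u)$ is onto, and \emph{singular} otherwise.

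\begin{pb}\label{pb}
Given a Hermitian matrix $\theta$, let $J(\rho):=\tr(\rho\theta)$ on $\cO$. Maximize $\cJ:=J\circ\End$ over $\cH$.
\end{pb}

We assume throughout that $\rho_0$ and $\theta$ are not scalar matrices, since $\cJ$ is constant otherwise. The gradient flow is
\begin{equation}\label{flow}
\frac{d\Pi}{ds}(s)=\nabla\cJ(\Pi(s)),\qquad \Pi(0)=u_0 .
\end{equation}
The main theorem of \cite{LR} concerns controllable systems such that
\begin{itemize}
\item[({\bf H1})] $\rho_0$ and $\theta$ have simple spectra;
\item[({\bf H2})] $\cH$ contains no singular control.
\end{itemize}
It asserts that every solution of \eqref{flow} converges, and that almost every solution converges to a solution of Problem~\ref{pb}. (We refer to the preprint; see also the later note \cite{LRR}.) The proof infers from $\nabla\cJ(\Pi(s))\to0$ that $\Pi(s)$ approaches the critical set, which leaves out the solutions escaping to infinity. We prove the following.
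\begin{itemize}
\item For $n=2$ and $[H_0,H_1]\neq0$, the almost sure assertion holds without ({\bf H2}). It holds with an exponential rate at every $T$ above the minimal transfer time. For shorter $T$ the cost still tends almost surely to its supremum (Theorem~\ref{main}).
\item For every $n$, under ({\bf H2}) alone, both assertions hold for the bounded solutions. However, under ({\bf H2}) an unbounded solution always exists for some observable, so the first assertion is false (Theorem~\ref{regular}).
\item For every $n\geq3$, the almost sure assertion is false without ({\bf H2}) (Proposition~\ref{trap}).
\end{itemize}
We do not decide whether the almost sure assertion holds under ({\bf H2}) when $n\geq3$.

The closest earlier results are the following. Pechen and Il'in \cite{PI1,PI2} proved that two-level landscapes have no false local maxima when $T$ is large enough. Wiedmann et al.\ \cite{W} showed, for locally surjective finite-dimensional parameterizations, that gradient descent almost surely either reaches the optimum or diverges. You, Chakrabarti and Wu \cite{YCW} obtained convergence with high probability for sufficiently deep random circuits. Gassiat and Suciu \cite{GS} proved almost sure convergence for driftless step-two nilpotent systems started from white noise, which is not in $L^2$. In the last two works the derivative of the end-point map is shown to stay nondegenerate. Here we allow it to degenerate, determine the resulting limits, and show that the nonoptimal ones are unstable. The main new tool is an estimate that holds uniformly over all time scales (Lemma~\ref{chord}).

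Section~\ref{prelim} collects general tools. Section~\ref{two} proves the convergence theorem. Section~\ref{comments} treats arbitrary dimension, Section~\ref{concl} concludes, and the Appendix contains the most technical case of the instability argument.

\section{Preliminary results}\label{prelim}

\subsection{The end-point map}

Variation of constants gives
\begin{equation}\label{var}
dU_u(t)\,v=U_u(t)\int_0^tv(t')\,U_u(t')^\dagger H_1U_u(t')\,dt'.
\end{equation}
By iteration and unitarity, each derivative of $u\mapsto U_u(t)$ is bounded on $\cH$, uniformly in $t$. Hence $\nabla\cJ$ and $\nabla^2\cJ$ are bounded and Lipschitz, and \eqref{flow} defines a global flow of diffeomorphisms. With $w(t):=\int_0^tu$, the classical Goh transformation reads
\begin{equation}\label{goh}
U_u=e^{wH_1}W,\qquad \dot W=e^{-wH_1}H_0e^{wH_1}W .
\end{equation}
If a sequence of controls converges weakly, then $w$ and $U_u$ converge uniformly, so $d\End(u)$ converges in norm.

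\subsection{Negligible sets}

Since $\cH$ has no Lebesgue measure, we give ``almost every'' a meaning in the spirit of Aronszajn \cite{A}.

\begin{de}
A subset of $\cH$ is \emph{negligible} if it lies in a Borel set having probability zero for every random control of the form $f_0+\sum_{j\geq1}\zeta_jf_j$. Here the $f_j\in\cH$ are fixed, those with $j\geq1$ span a dense subspace, the $\zeta_j$ are independent real variables with densities, and the series converges almost surely. \emph{Almost every} means outside a negligible set.
\end{de}

In particular, a negligible set is null for every nondegenerate Gaussian measure and has empty interior.

\begin{lemma}\label{null}
Let $Z\subset\cH$ be a Borel set. Suppose that for each $u\in Z$ there is a nonempty open set of vectors $v$ such that $u+\lambda v\notin Z$ for all small $\lambda\neq0$. Then $Z$ is negligible.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{null}]
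Fix a random control as above. By inner regularity of its law we may take $Z$ compact. For an integer $k\geq1$ and a finite rational combination $v$ of the $f_j$, $j\geq1$, let
$$Z_{v,k}:=\{u\in Z:\ u+\lambda v\notin Z\text{ for }0<|\lambda|\leq1/k\}.$$
These countably many $G_\delta$ sets cover $Z$. Each meets every line parallel to $v$ in a countable set. Condition on the $\zeta_j$ not occurring in $v$. The others have a joint density, so $Z_{v,k}$ has probability zero by Fubini's theorem.
\end{proof}

\subsection{Unstable limits}

The next lemma is Lyapunov's classical construction, see \cite{DK}.

\begin{lemma}\label{lyap}
Let $A$ be a compact operator on $\cH$ with an eigenvector $z_+$ for a positive eigenvalue. There are a continuous quadratic form $L$ with $L(z_+)>0$ and constants $a,\delta,C>0$ with the following property. If $\|\dot z-Az\|\leq\delta\|z\|$ on $[s_0,s_1]$ and $L(z(s_0))>0$, then on this interval
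$$L(z(s))\geq e^{2a(s-s_0)}L(z(s_0)),\qquad \|z\|\leq C\|\dot z\| .$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lyap}]
Choose $a>0$ below the eigenvalue so that $A':=A-a$ has no spectrum on the imaginary axis. Let $P_\pm$ be its spectral projections for the right and left half-planes, and put
$$L(z):=\int_0^\infty\big(\|e^{-tA'}P_+z\|^2-\|e^{tA'}P_-z\|^2\big)\,dt .$$
Then $dL(z)A'z=\|P_+z\|^2+\|P_-z\|^2\geq\|z\|^2/2$. For small $\delta$ we get $\frac{d}{ds}L(z)\geq2aL(z)+\|z\|^2/4$. This gives the first inequality. The second follows because $\frac{d}{ds}L(z)$ is at most a constant times $\|z\|\|\dot z\|$.
\end{proof}

The avoidance of strict saddles by convergent trajectories is well known \cite{Lee}. We need a version in which the solution itself may diverge.

\begin{prop}\label{avoid}
The initial conditions for which $\nabla\cJ(\Pi(s))\to0$, and $\nabla^2\cJ(\Pi(s))$ converges in norm to a compact operator having a positive eigenvalue, form a negligible set.
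\end{prop}

\begin{proof}[Proof of Proposition \ref{avoid}]
Fix such an operator $A$, a small $\eps>0$ depending on $A$, and an integer $j$. Let $Z$ be the closed set of initial conditions such that
$$\|\nabla\cJ(\Pi(s))\|\leq\eps,\qquad\|\nabla^2\cJ(\Pi(s))-A\|\leq\eps\qquad\text{for all }s\geq j.$$
The space of compact operators is separable, so countably many sets $Z$ cover the set in the statement.

Let $z$ be the difference of two solutions starting in $Z$, and suppose that $L(z(j))>0$ and $\|z(j)\|<\sqrt\eps$. As long as $\|z\|\leq\sqrt\eps$, we have $\dot z=Az+O(\sqrt\eps)\|z\|$, since the Hessian is Lipschitz. Lemma~\ref{lyap} then gives $\|z\|\leq C\|\dot z\|\leq2C\eps<\sqrt\eps$. So this bound holds for all $s\geq j$, while $L(z)$ grows exponentially. This is impossible.

Thus Lemma~\ref{null} applies to $Z$, with the vectors $v$ that the differential of the time-$j$ map sends into $\{L>0\}$.
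\end{proof}

\section{Gradient flow for two-level systems}\label{two}

In this section $n=2$ and $[H_0,H_1]\neq0$. Using the Pauli matrices, write $H_j=-\frac i2h_j\cdot\sigma$ with $h_j\in\R^3$. Let $r,p$ be the unit vectors such that the traceless parts of $\rho_0,\theta$ are positive multiples of $r\cdot\sigma$ and $p\cdot\sigma$. Let $\alpha_0,\alpha_1\in[0,\pi]$ be the angles that $r,p$ make with $h_1$, and set
$$\omega:=\frac{|h_0\times h_1|}{|h_1|},\qquad T_*:=\frac{|\alpha_0-\alpha_1|}{\omega}.$$
This is the familiar minimal transfer time for controls of unrestricted amplitude, cf.\ \cite{KBG}.

\begin{theo}\label{main}
Let $n=2$, $[H_0,H_1]\neq0$ and $T>0$. For almost every $u_0\in\cH$, the solution of \eqref{flow} has the following properties.
\begin{itemize}
\item[(i)] $\cJ(\Pi(s))\to\sup_\cH\cJ$ as $s\to\infty$.
\item[(ii)] If $T>T_*$, then $\Pi(s)$ converges to a control $u_\infty$ with $\cJ(u_\infty)=\max_\cO J$. Moreover, $\|\Pi(s)-u_\infty\|_{L^\infty}\leq Ce^{-ks}$ for some $C,k>0$ depending on $u_0$.
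\end{itemize}
\end{theo}

\subsection{Normal form and some general properties}

We add a constant to $u$ and rescale $u$, $t$ and $\cJ$. These operations act on the control space by a similarity. They preserve negligible sets, and they preserve the flow up to a constant factor in $s$. After rotating the axes and dropping an additive constant, we may assume that $h_1=e_1$, $h_0=e_3$, $\omega=1$ and $\cJ(u)=\langle R(T)r,p\rangle$. Here $R(t)\in\mathrm{SO}(3)$ is the propagator of $\dot y=(e_3+ue_1)\times y$. Put
$$B(t):=R(t)^{-1}e_1,\qquad q:=R(T)^{-1}p .$$
Since $B'=-R^{-1}e_2$, the curve $B$ is $C^1$ and has unit speed on the sphere, whatever the control. By \eqref{var},
\begin{equation}\label{dB}
dB(t)\,v=B(t)\times\int_0^tvB,\qquad dq\,v=q\times\int_0^TvB .
\end{equation}
Let $\phi\in[0,\pi]$ be the angle between $r$ and $q$, so that $\cJ=\cos\phi$. The angle between $B(0)$ and $r$ is $\alpha_0$, and that between $B(T)$ and $q$ is $\alpha_1$. The triangle inequality gives
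\begin{equation}\label{speed}
\phi\geq T_*-T\qquad\text{for every control.}
\end{equation}

\begin{rem}\label{remH2}
If every propagator is reachable at time $T$, then $B$ can arrive at $-e_1$ in every direction, which forces $T>\pi\geq T_*$. So (ii) covers every two-level system controllable at time $T$. Also, $u$ is singular exactly when $B$ stays orthogonal to a unit vector orthogonal to $r$. At $t=0$ we see that this vector is $\pm e_3$. Thus ({\bf H2}) holds if $\langle r,e_3\rangle\neq0$, and it fails at $u=0$ otherwise.
\end{rem}

When $0<\phi<\pi$, let $(r,\nu,m)$ be the direct orthonormal frame with $q=\cos\phi\,r+\sin\phi\,\nu$. It is determined by an angle $\chi$ of rotation about $r$, with $\partial_\chi\nu=m$ and $\partial_\chi m=-\nu$. Write
$$B(t)=c(t)\,r+g(t)\,\nu+x(t)\,m .$$
As functions of independent variables $(u,\chi)$, the maps $c,g,x$ have bounded first and second derivatives. From \eqref{dB},
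\begin{equation}\label{partial}
\partial_ux\,v=Qv-(c,v)\,g,\qquad\partial_\chi x=-g,\qquad\partial_\chi g=x,
\end{equation}
where $Q$ is the symmetric integral operator with kernel $c(\max(t,t'))\,g(\min(t,t'))$. The second formula in \eqref{dB} gives
\begin{equation}\label{angles}
d\phi\,v=-(x,v),\qquad d\chi\,v=\cot\phi\,(g,v)-(c,v).
\end{equation}
The total derivative of $x$ is therefore $Q-\cot\phi\;g\otimes g$, and
\begin{equation}\label{hess}
\nabla\cJ=\sin\phi\;x,\qquad\nabla^2\cJ=\sin\phi\;Q-\cos\phi\,(g\otimes g+x\otimes x).
\end{equation}

Consider a solution with $0<\phi<\pi$ initially. By uniqueness this remains true for all $s$. Introduce the time $\tau:=\int_0^s\sin\phi$, ranging over $[0,\tau_\infty)$, and from now on in this section let a dot denote $d/d\tau$. Then
\begin{equation}\label{tau}
\dot u=x,\qquad\dot\phi=-\|x\|^2 .
\end{equation}
In particular $\phi$ decreases to a limit $\phi_\infty<\pi$, and $\|x\|^2$ is integrable in $\tau$. Set
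$$\eta:=(g,x),\qquad\xi:=\eta\cot\phi,\qquad\kappa:=\|g\|^2-\|x\|^2=-\partial_\chi\eta .$$
Since $\cot\phi$ is bounded below along the solution,
\begin{equation}\label{growth}
\frac{d}{d\tau}\|x\|^2=2(x,Qx)-2\eta^2\cot\phi\leq C\|x\|^2 .
\end{equation}
Finally, \eqref{angles} gives
\begin{equation}\label{eta}
\dot\eta=-\kappa\xi+F,\qquad F:=\partial_u\eta\;x+\kappa\,(c,x).
\end{equation}
The function $F$ is Lipschitz in $(u,\chi)$, and $|F|\leq C\|x\|$. When $\phi<\pi/2$, equation \eqref{eta} becomes
\begin{equation}\label{xi}
\tan\phi\;\dot\xi=-\Big(\kappa-\frac{\|x\|^2}{\cos^2\phi}\Big)\xi+F .
\end{equation}

\subsection{Characterization of the limits}

The results of this subsection hold for every solution with $-1<\cJ(u_0)<1$.

\begin{prop}\label{finite}
If $\tau_\infty<\infty$, then $\Pi(s)$ converges exponentially fast in $L^\infty$ to a control $u_\infty$ with $\cJ(u_\infty)=1$.
\end{prop}

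\begin{proof}[Proof of Proposition \ref{finite}]
Since $|x|\leq1$, the limit $u_\infty$ exists and $\|\Pi(s)-u_\infty\|_{L^\infty}\leq\int_s^\infty\sin\phi$. Integrability of $\sin\phi$ gives $\phi_\infty=0$. By \eqref{growth}, $e^{-C\tau}\|x\|^2$ is nonincreasing. Hence $\|x\|$ has a limit at $\tau_\infty$, and
\begin{equation}\label{phix}
0<\phi(\tau)=\int_\tau^{\tau_\infty}\|x\|^2\leq C'\|x(\tau)\|^2 .
\end{equation}
Suppose that this limit is zero. Then $\kappa=\|B\times r\|^2-2\|x\|^2$ has a positive limit, because the curve $B$ of $u_\infty$ is not constant. By \eqref{xi}, near $\tau_\infty$ the quantity $|\xi|$ decreases whenever it is large, so $\xi$ is bounded. Then \eqref{phix} gives $\eta^2\cot\phi=\xi^2\tan\phi=O(\|x\|^2)$. The identity in \eqref{growth} now gives $\frac{d}{d\tau}\|x\|^2\geq-C''\|x\|^2$, so $\|x\|$ cannot tend to zero in finite time.

The limit is therefore positive, and $d\phi/ds=-\|x\|^2\sin\phi$ yields exponential decay of $\phi$ in $s$.
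\end{proof}

When $\tau_\infty=\infty$, the curve $B$ flattens onto a great circle and the control may blow up. A uniform limit of unit speed curves can have any speed at most one, because oscillations average out. The next estimate shows that the flow creates no such oscillations. Its constant does not depend on $h$ or on the size of $u$.

\begin{lemma}\label{chord}
For $0<h<T$ let $\Delta_h(a):=|B(a+h)-B(a)|^2/h^2$. Along \eqref{tau},
$$\int_0^{T-h}|\dot\Delta_h(a)|\,da\leq6\|x\|^2,\qquad\int_0^T|\dot c(t)|\,dt\leq2T\|x\|^2 .$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{chord}]
Let $b=a+h$. By \eqref{dB},
$$\frac{d}{d\tau}\langle B(a),B(b)\rangle=\int_a^bx(t)\det\big(B(a),B(b),B(t)\big)\,dt .$$
Expand the determinant along the $m$-components. Each minor is a component of the cross product of two unit vectors at distance at most $h$. So the determinant is at most $h(|x(a)|+|x(b)|+|x(t)|)$ in absolute value, and
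$$|\dot\Delta_h(a)|\leq\frac2h\int_0^h|x(a+t)|\big(|x(a)|+|x(a+h)|+|x(a+t)|\big)\,dt .$$
Integrating in $a$ and applying the Cauchy--Schwarz inequality gives the first bound. Similarly, $\dot c(t)=\int_0^tx(t')\det(B(t),B(t'),r)\,dt'$. As $r\perp m$, this determinant is at most $|x(t)|+|x(t')|$ in absolute value, which gives the second bound.
\end{proof}

\begin{prop}\label{flat}
If $\tau_\infty=\infty$, then $(c,g,x)$ converges uniformly on $[0,T]$ to $(\cos\beta,\sin\beta,0)$, where $\beta$ is Lipschitz and $|\beta'|=1$ almost everywhere.
\end{prop}

\begin{proof}[Proof of Proposition \ref{flat}]
By \eqref{growth}, $\|x(\tau)\|^2\leq e^C\int_{\tau-1}^\tau\|x\|^2\to0$. The curves $(c,g,x)$ are $1$-Lipschitz in $t$. Their set of uniform limit points is thus nonempty, compact and connected, and $x=0$ on it.

By Lemma~\ref{chord}, $c$ and each $\Delta_h$ converge in $L^1$. All limit points therefore have the same $c$ and the same products $\langle B(t),B(t')\rangle$, hence the same products $g(t)g(t')$. So there are at most two limit points, and by connectedness there is only one. It has the stated form with $|\beta'|\leq1$.

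Let $\bar\Delta_h$ denote the limit of $\Delta_h$. Lemma~\ref{chord} and \eqref{tau} give, for every $\tau$,
$$\int_0^{T-h}\bar\Delta_h\geq\int_0^{T-h}\Delta_h\big|_\tau-6\big(\phi(\tau)-\phi_\infty\big).$$
Let $h\to0$ with $\tau$ fixed. Dominated convergence gives $\int_0^T\beta'^2\geq T-6(\phi(\tau)-\phi_\infty)$. Letting $\tau\to\infty$, we obtain $|\beta'|=1$ almost everywhere.
\end{proof}

Write $\bar c=\cos\beta$ and $\bar g=\sin\beta$, and let $\bar Q$ be the limit of $Q$. Since $\beta'=0$ almost everywhere on each level set of $\beta$, we have $\bar g\neq0$ almost everywhere. By \eqref{hess}, the gradient tends to zero and the Hessian converges in norm to the compact operator
$$\bar A:=\sin\phi_\infty\,\bar Q-\cos\phi_\infty\;\bar g\otimes\bar g .$$

\begin{prop}\label{unstable}
Suppose that $\tau_\infty=\infty$ and $\phi_\infty\neq T_*-T$.
\begin{itemize}
\item[(i)] If $\phi_\infty>0$, then $\bar A$ has a positive eigenvalue.
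\item[(ii)] If $\phi_\infty=0$, then $(v,\bar Qv)>0$ for some $v\perp\bar g$.
\end{itemize}
\end{prop}

\begin{proof}[Proof of Proposition \ref{unstable}]
Assume that the conclusion fails. In both cases $(v,\bar Qv)\leq0$ for all $v\perp\bar g$. This inequality extends to finite combinations of Dirac masses that annihilate $\bar g$. Indeed, the kernel is continuous, so we can mollify and then subtract a multiple of $\bar g$ tending to zero. For $t_1<t_2$ and $v=\bar g(t_2)\delta_{t_1}-\bar g(t_1)\delta_{t_2}$, we obtain
\begin{equation}\label{test}
\sin\beta(t_1)\,\sin\beta(t_2)\,\sin\big(\beta(t_2)-\beta(t_1)\big)\leq0 .
\end{equation}
Letting $t_2\downarrow t_1$ gives $\beta'\leq0$ almost everywhere. By Proposition~\ref{flat}, $\beta(t)=\beta(0)-t$.

If $\beta$ crossed a multiple of $\pi$ inside $(0,T)$, two nearby times on either side would violate \eqref{test}. Hence, for some integer $k$, the function $\gamma:=\beta-k\pi$ maps $(0,T)$ into $(0,\pi)$.

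We also have $\gamma\geq\phi_\infty$. This is trivial in case (ii). In case (i), $\bar A\leq0$, so its kernel is nonpositive on the diagonal, where it equals $-\sin\gamma\,\sin(\gamma-\phi_\infty)$.

Passing to the limit in $\langle B(0),r\rangle$ and $\langle B(T),q\rangle$ gives
$$\cos\alpha_0=(-1)^k\cos\gamma(0),\qquad\cos\alpha_1=(-1)^k\cos\big(\gamma(T)-\phi_\infty\big).$$
All four angles lie in $[0,\pi]$. Therefore $T_*=\gamma(0)-\gamma(T)+\phi_\infty=T+\phi_\infty$, a contradiction.
\end{proof}

\subsection{Almost sure convergence}

When $\phi_\infty=0$ the limiting Hessian is negative semidefinite, and Proposition~\ref{avoid} does not apply. The instability appears only in the time $\tau$. This case is proved in the Appendix.

\begin{prop}\label{top}
If $T\neq T_*$, the initial conditions with $\tau_\infty=\infty$ and $\phi_\infty=0$ form a negligible set.
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
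The differential of $u\mapsto q$ never vanishes, by \eqref{dB} and because $B$ is not constant. So $\{\cJ=-1\}=\{q=-r\}$ is negligible by Lemma~\ref{null}. If $\cJ(u_0)=1$, the solution is constant and optimal.

Let $-1<\cJ(u_0)<1$. If $\tau_\infty<\infty$, both conclusions follow from Proposition~\ref{finite}. The initial conditions with $\tau_\infty=\infty$ and $\phi_\infty\neq T_*-T$ are negligible. This follows from Propositions~\ref{unstable}(i) and~\ref{avoid} if $\phi_\infty>0$, and from Proposition~\ref{top} if $\phi_\infty=0$.

There remains the case $\phi_\infty=T_*-T$. It requires $T\leq T_*$, and then \eqref{speed} shows that $\cos\phi_\infty=\sup\cJ$.
\end{proof}

\section{Comments on arbitrary dimension}\label{comments}

\subsection{Systems without singular controls}

Part (i) below is an infinite-dimensional, mixed-state counterpart of the alternative in \cite{W}, obtained by standard arguments. Part (ii) shows that divergence does occur.

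\begin{theo}\label{regular}
Let $n\geq2$ and $T>0$, and assume ({\bf H2}).
\begin{itemize}
\item[(i)] For every $\theta$, each bounded solution of \eqref{flow} converges exponentially fast in $\cH$. For almost every $u_0$, the solution is unbounded or converges to a solution of Problem~\ref{pb}.
\item[(ii)] For some $\theta\in\cO$, equation \eqref{flow} has an unbounded solution.
\end{itemize}
\end{theo}

If $\rho_0$ has simple spectrum, so does the observable in (ii). By Remark~\ref{remH2}, the hypotheses of \cite{LR} can then all be met, so its assertion about every solution fails.

\begin{proof}[Proof of Theorem \ref{regular}]
(i) We use the classical fact that $J$ is a Morse--Bott function on $\cO$ whose local maxima are global \cite{DKV}. The least singular value of $d\End(u)^*$ is positive and weakly sequentially continuous. It is therefore bounded below on every ball of $\cH$.

Let $\ell$ be the limit of $\cJ$ along a bounded solution. The Morse--Bott property and compactness of $\cO$ give $|\nabla J|^2\geq k'|\ell-J|$ wherever $J$ is close to $\ell$. Hence, for large $s$,
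\begin{equation}\label{loj}
\|\nabla\cJ\|^2\geq k(\ell-\cJ),\qquad\int_s^\infty\|\nabla\cJ\|\leq2\sqrt{(\ell-\cJ(\Pi(s)))/k}.
\end{equation}
The second bound is the usual \L ojasiewicz estimate, obtained by differentiating $\sqrt{\ell-\cJ}$. So the solution converges exponentially fast to a control $u$, and $\End(u)$ is critical for $J$. The Hessian at $u$ is $d\End^*\,\nabla^2J\,d\End$. It has finite rank, and it has a positive eigenvalue unless $\End(u)$ maximizes $J$. Proposition~\ref{avoid} concludes.

(ii) Suppose that all solutions are bounded, for all $\theta\in\cO$. For $\theta=y\in\cO$, we have $J(\rho)=J(y)-\frac12|\rho-y|^2$ in the Hilbert--Schmidt norm. Let $D_\eps(y)$ be the open ball of $\cO$ for this norm. By homogeneity there is $\eps_0$ such that, for $\eps\leq\eps_0$ and all $y$, this ball is contractible and contains no critical point of $J$ other than $y$.

A solution starting in $\End^{-1}D_\eps(y)$ stays there and converges to a point of $\End^{-1}(y)$. The first inequality in \eqref{loj} holds on a ball around this point, with $\ell=J(y)$. The second then shows that solutions with nearby initial conditions stay close to it from some common time on. So the flow extends continuously to $s=\infty$, and it is a deformation retraction of $\End^{-1}D_\eps(y)$ onto $\End^{-1}(y)$.

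For $3\eps\leq\eps_0$ and $y'\in D_\eps(y)$, consider
$$\End^{-1}(y')\subset\End^{-1}D_\eps(y)\subset\End^{-1}D_{2\eps}(y')\subset\End^{-1}D_{3\eps}(y).$$
Both composites of two consecutive inclusions are homotopy equivalences, so all three inclusions are. Since $\cO$ is connected, $\End$ is onto, and it is a quasifibration over each small ball. A map which is a quasifibration over each member of a basis of open sets is a quasifibration \cite[Satz 2.2]{DT}. This means that $\End^{-1}(y)$ maps by a weak equivalence to the homotopy fiber of $\End$.

Now divide $[0,T]$ into $K$ equal intervals and apply \eqref{goh} on each. The propagator of the $j$th interval is $e^{w_jH_1}W_j$, where $W_j-\Id=O(1/K)$ uniformly in $u$. For large $K$, the logarithms $Y_j\in\su(n)$ of the $W_j$ depend continuously on $u$. Thus $\End=E\circ\Lambda$, where $\Lambda(u):=(w_j,Y_j)_j\in\R^d$, $d=Kn^2$, and $E:\R^d\to\cO$ is real analytic.

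As $\cH$ and $\R^d$ are contractible, $\Lambda$ induces an equivalence between the homotopy fibers of $\End$ and $E$. Both are equivalent to the loop space $\Omega\cO$. The resulting weak equivalence from $\End^{-1}(y)$ to the homotopy fiber of $E$ factors through $E^{-1}(y)$. This analytic set is triangulable, of dimension at most $d$. So $\Omega\cO$ has no homology above degree $d$. But $\cO$ is a simply connected closed manifold of positive dimension, and the loop space of such a manifold has nonzero homology in infinitely many degrees \cite{Se}. This is a contradiction.
\end{proof}

\subsection{Singular controls with three or more levels}

De Fouquieres and Schirmer \cite{FS} found false local maxima at the zero control by using two nearly degenerate levels. We use the same mechanism to produce a ball that the flow cannot leave.

\begin{prop}\label{trap}
For every $n\geq3$ and every sufficiently large $T$, there are $H_0,H_1,\rho_0,\theta$ with the following properties: ({\bf H1}) holds, every element of $\SU(n)$ is reachable at time $T$, and $\lim_{s\to\infty}\cJ(\Pi(s))<\max\cJ$ for all $u_0$ in a ball around $0$.
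\end{prop}

\begin{proof}[Proof of Proposition \ref{trap}]
\emph{The system.} Let $E_{jk}$ be the matrix units and $H_1:=-i\sum_{j<n}(E_{j,j+1}+E_{j+1,j})$. Let $H_0:=-i\,\mathrm{diag}(d_j)$ be traceless, with $d_2-d_1=\eps$ and $d_{j+1}-d_j=j$ for $j\geq2$.

For $\eps=0$ this pair generates $\su(n)$. Indeed, the summands of $H_1$ are eigenvectors of $\mathrm{ad}_{H_0}^2$ with distinct eigenvalues, so they lie in the generated algebra. Those with $j\geq2$, with their brackets with $H_0$, generate $\su(n-1)$ on the levels $2,\dots,n$. Brackets with the first summand give the rest.

As $\su(n)$ is simple, the system is strongly accessible, so $dU_u(1)$ is onto for some control \cite{So}. By the inverse function theorem, the sets reachable at time $1$ contain a fixed nonempty open set for all small $\eps$. Some power of this open set, say the $T_0$th, is all of the compact connected group $\SU(n)$. Fix $T\geq T_0$ and a small $\eps\in(0,1/T]$. Then every element is reachable at time $T$.

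\emph{The cost.} Let $\rho_0$ be a density matrix with simple spectrum, diagonal in the discrete Fourier basis. In this basis $M:=i(nE_{11}-\Id)$ has zero diagonal, so $M=[\Theta_0,\rho_0]$ for some Hermitian $\Theta_0$. Put $\Theta:=\Theta_0+\mu\rho_0$ and $\theta:=e^{TH_0}\Theta e^{-TH_0}$. For large $\mu$, ({\bf H1}) holds. Since $[\Theta,\rho_0]\neq0$, we have $\cJ(0)<\max J=\max\cJ$.

\emph{Second variation.} Let $b(t):=e^{-tH_0}H_1e^{tH_0}$ and $X:=\int_0^Tvb$. The matrix $X$ is tridiagonal with zero diagonal, so $d\cJ(0)v=-\tr(MX)=0$. The Magnus expansion shows that the quadratic term of $\cJ$ at $0$ is
$$S(v)=n\iint_{t'<t}v(t)v(t')\sin\big(\eps(t-t')\big)\,dt'dt+\tfrac12\tr\big([X,[X,\rho_0]]\Theta\big).$$
Let $y''+\eps^2y=v$ with $y(0)=y'(0)=0$. Since $\eps T\leq1$, the first term is
$$n\eps\,(v,y)=n\eps\big(y(T)y'(T)-\|y'\|^2+\eps^2\|y\|^2\big)\leq n\eps\big(y(T)y'(T)-\tfrac12\|y'\|^2\big).$$
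The second term is $-\frac\mu2|[X,\rho_0]|^2+O(|X|^2)$. Matrices commuting with $\rho_0$ are circulant, and for $n\geq3$ a tridiagonal circulant with zero diagonal vanishes. So $|[X,\rho_0]|^2$ is at least a positive multiple of $|X|^2$. Also $|X|^2\geq|X_{12}|^2=y'(T)^2+\eps^2y(T)^2$. Since $w:=\int_0^tv=y'+\eps^2\int_0^ty$, for large $\mu$ there is $k>0$ such that
$$S(v)\leq-kN(v),\qquad N(v):=\|w\|^2+w(T)^2 .$$

\emph{The invariant ball.} Let $f(\lambda):=\cJ(\lambda v)$. By \eqref{goh} and unitarity, $|f'''|$ is bounded by a constant times a sum of products of factors $|w(T)|$ and $\int|w|^j$, of total degree three. Hence $|f'''|\leq C\|w\|_{L^\infty}N(v)\leq C\sqrt T\|v\|N(v)$. For small $\|v\|$ it follows that
$$(v,\nabla\cJ(v))=f'(1)\leq\big(-2k+C\sqrt T\|v\|\big)N(v)\leq0 .$$
Every small ball around $0$ is therefore forward invariant. On a small enough ball, the supremum of $\cJ$ is less than $\max\cJ$.
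\end{proof}

\section{Conclusion}\label{concl}

For two-level systems with noncommuting Hamiltonians, the gradient flow approaches the best possible value from almost every initial control, at every final time, whether or not singular controls exist. Above the minimal time, almost every solution converges exponentially fast. Neither the restriction to almost every initial control nor the restriction to two levels can simply be removed. For $n\geq3$ under ({\bf H2}), Theorem~\ref{regular} reduces almost sure convergence to one question, which remains open: is the set of initial controls with unbounded solutions negligible?

\appendix[Proof of Proposition \ref{top}]

We use the notation of Section~\ref{two} and the time $\tau$.

\begin{proof}[Proof of Proposition \ref{top}]
\emph{Reduction.} Consider a solution with $\tau_\infty=\infty$ and $\phi_\infty=0$. In \eqref{xi}, the coefficient in parentheses tends to $\|\bar g\|^2>0$, while $F\to0$ and $\tan\phi\downarrow0$. Hence $\xi\to0$.

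Let $P$ be the orthogonal projection onto $\bar g^\perp$. By Proposition~\ref{unstable}(ii), the compact operator $A:=P\bar Q$ has an eigenvector $z_+\perp\bar g$ with a positive eigenvalue. Let $L$ be given by Lemma~\ref{lyap}.

Fix this limit $(\bar c,\bar g)$, a small $\eps>0$ depending on it, and an integer $j$. Let $Z$ be the Borel set of initial conditions such that $\tau_\infty=\infty$ and, for all $\tau\geq j$,
$$\|(c,g,x)-(\bar c,\bar g,0)\|_{L^\infty}\leq\eps,\qquad\phi\leq\eps,\qquad|\xi|\leq\eps .$$
The space of continuous curves is separable, so countably many such sets cover the set in the statement. It suffices to prove that $Z$ is negligible. All constants below are independent of $\eps$.

\emph{Separation of two solutions.} Take two solutions $u_1,u_2$ starting in $Z$. Put $z:=u_1-u_2$, and write $\delta\chi$, $\delta\eta$ for the corresponding differences, with $\delta\chi$ continuous in $\tau$. We claim that at time $j$ we cannot have both $L(z)>0$ and
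\begin{equation}\label{boot}
\|z\|+|\delta\chi|<\sqrt\eps,\qquad|\delta\eta|<\sqrt\eps\,\|z\| .
\end{equation}
Suppose that we do. By uniqueness, $z$ never vanishes. Up to the first time at which \eqref{boot} fails, Taylor's formula and \eqref{partial} give
\begin{align*}
\dot z&=x_1-x_2=\bar Qz-\big((\bar c,z)+\delta\chi\big)\bar g+O(\sqrt\eps)(\|z\|+|\delta\chi|),\\
\delta\eta&=(g_1,x_1-x_2)+(g_1-g_2,x_2)=(\bar g,\dot z)+O(\eps)(\|z\|+|\delta\chi|).
\end{align*}
Pair the first line with $\bar g\neq0$ and use the second line and \eqref{boot}. This gives $|\delta\chi|\leq C\|z\|$, and then $(\bar g,\dot z)=O(\sqrt\eps)\|z\|$. Applying $P$ to the first line, we conclude that
$$\dot z=Az+O(\sqrt\eps)\|z\| .$$
By Lemma~\ref{lyap}, $\|z\|\leq C\|\dot z\|\leq C(\|x_1\|+\|x_2\|)=O(\eps)$. So the first inequality in \eqref{boot} cannot become an equality.

For the second inequality, note that
$$\xi_1-\xi_2=\cot\phi_1\,\big(\delta\eta-\xi_2(\tan\phi_1-\tan\phi_2)\big).$$
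The angle $\phi$ is Lipschitz on $\cH$, and $\kappa$ and $F$ are Lipschitz in $(u,\chi)$. Since $|\xi_2|\leq\eps$, equation \eqref{eta} gives
$$\frac{d}{d\tau}\delta\eta=-\kappa_1\cot\phi_1\,\big(\delta\eta+O(\eps)\|z\|\big)+O(1)\|z\| .$$
Here $\kappa_1\cot\phi_1\geq k/\eps$ for some $k>0$. At a first time when $|\delta\eta|=\sqrt\eps\|z\|$, we would therefore have
$$\frac{d}{d\tau}\big(|\delta\eta|-\sqrt\eps\|z\|\big)\leq\Big(-\frac{k}{2\sqrt\eps}+C\Big)\|z\|<0,$$
which is impossible. So \eqref{boot} holds for all $\tau\geq j$. Then $z$ is bounded while $L(z)$ grows exponentially. This contradiction proves the claim.

\emph{Choice of directions.} Let $u_0\in Z$, and let $u$ be its solution at time $j$. By \eqref{angles}, the total differential of $\eta$ at $u$ satisfies
$$-\kappa^{-1}\tan\phi\;d\eta=(\bar g,\cdot\,)+O(\eps).$$
Its kernel thus contains a vector within $O(\eps)$ of $z_+$. Hence the open cone
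$$\{v:\ L(v)>0,\ |d\eta\,v|<\sqrt\eps\,\|v\|\}$$
is nonempty. The vector field $x$ is smooth on $\{0<\phi<\pi\}$, so its time-$j$ map is a diffeomorphism near $u_0$. Suppose that its differential sends $v_0$ into this cone. For small $\lambda\neq0$, the solutions from $u_0+\lambda v_0$ and $u_0$ then satisfy $L(z)>0$ and \eqref{boot} at time $j$. By the claim, $u_0+\lambda v_0\notin Z$. Lemma~\ref{null} shows that $Z$ is negligible.
\end{proof}

\end{document}
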